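\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\Hd}{\boldsymbol{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\title{Tucker ranks of micromagnetic energy minimizers on a cuboid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor grid methods in micromagnetics are fast provided that the magnetization has low rank. We prove this hypothesis for energy minimizers on a fixed cuboid. The energy consists of exchange, polynomial anisotropy, a uniform applied field and the stray field. We treat the continuum problem ($h=0$) together with its finite difference discretization on cubic cells of size $h$. For small $\epsilon$ and $h$, every minimizer and its stray field are approximated to accuracy $\epsilon$ in $L^2$ by Tucker tensors of rank $\mathcal{O}\big(\log(1/\epsilon)\log(1/\max\{\epsilon,h\})\big)$, with a constant independent of $h$. No smoothness is assumed and Bloch points are allowed. Conversely, every minimizer and its stray field require rank at least $c\log^2(1/\max\{\epsilon,h\})$. Hence the rank is exactly of order $\log^2(1/\epsilon)$ in the continuum, and on the grid as long as $\epsilon$ exceeds a fixed power of $h$. The results extend to metastable states that cannot be improved by changes inside a cube of fixed size.
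\end{abstract}

\section{Introduction}
In micromagnetics the state of a ferromagnetic body is a unit vector field $\m$, and stable states minimize a free energy with a non-local magnetostatic term \cite{brown}. A grid with $n$ cells per direction carries $3n^3$ unknowns, so even FFT-based evaluation of the stray field is expensive for fine grids. Tensor methods were introduced to get below the volume size \cite{goncharov,exl12}. Exl, Abert, Mauser, Schrefl, Stimming and Suess \cite{source} proved that, on a fixed grid, the potential operator has exponentially convergent Kronecker product approximations. They evaluate it in $\mathcal{O}(n\log n)$ operations, up to a factor that depends on the ranks.

This gain is conditional, because the magnetization must be a tensor of low rank. The magnetization is the unknown of a nonconvex, constrained and non-local problem, and to our knowledge the evidence that it has low rank has been purely numerical. Flower and vortex states were compressed in \cite{abert}. In \cite{source} the ranks of the stray field of a flower-like state were seen to grow logarithmically with $n$. Recently Valet and Vukadinovic \cite{valet} compressed finite difference equilibria of rectangular prisms in the Tensor Train format. At fixed entrywise error they measured a storage of about $n^{1.2}$ to $n^{1.3}$ under grid refinement.

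Rigorous rank bounds are known for linear systems with Kronecker structure \cite{grasedyck,shi}. They are also known for functions in weighted analytic classes, which contain the solutions of several linear and semilinear elliptic problems \cite{kazeev,marcati}. These results do not apply here, for three reasons. A minimizer may have point singularities (\emph{Bloch points}), whose number and position are not known in advance. The stray field is singular along the edges of the body. Finally, the tensor that a simulation produces minimizes a discrete energy and is not a sample of a continuum solution.

In this paper we determine the ranks of discrete and continuum minimizers on a cuboid. Theorem~\ref{main} gives upper bounds that are uniform in the mesh size $h$. It also gives a lower bound that holds for \emph{every} minimizer, and the two have the same order $\log^2(1/\epsilon)$ when the accuracy $\epsilon$ exceeds a fixed power of $h$. The proof has three steps.
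\begin{enumerate}
\item The discrete gradient of a minimizer is bounded by the inverse distance to a set of boundedly many points, uniformly in $h$.
\item Between these points, the high order differences in one coordinate direction satisfy bounds of analytic type. A Tucker rank involves only one direction at a time, so no regularity theory for edges or corners is needed.
\item At a corner, the constraint $|\m|=1$ forces surface charges on one of the adjacent faces. Along one of the three edges their field has a logarithmic singularity that acts on $\m$, and this singularity requires rank of order $\log^2(1/\epsilon)$.
\end{enumerate}
The first step adapts the regularity theory of harmonic maps \cite{su,hkl} to the grid and uses the results of \cite{bcl,al} on their singularities. For the continuum micromagnetic energy, partial regularity goes back to \cite{carbou,hk}, and reflection at the boundary was used in \cite{huber}. For harmonic maps on lattices, Garban and de Montgolfier \cite{garban} prove H\"older estimates in two dimensions and energy bounds in all dimensions. The second step is a discrete, one-directional version of Morrey's induction on nested domains \cite{morrey}. Passing from analyticity to ranks by piecewise polynomials on graded partitions is the approach of \cite{kazeev,marcati}. The edge singularity of a uniformly magnetized prism is classical \cite{joseph}.

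Sec.~\ref{sec_set} fixes the setting and states the results. The three steps are carried out in Secs.~\ref{sec_grad}, \ref{sec_up} and \ref{sec_low}. Sec.~\ref{sec_pract} gives consequences for computations, and the linear estimates we need are collected in Appendix~\ref{app}.

\section{Micromagnetic states and tensor formats}\label{sec_set}
\subsection{Notation}
Let $\Omega=\prod_{p=1}^3(0,L_p)$. The mesh size is either a number $h>0$ for which all $n_p=L_p/h$ are integers, or $h=0$. For $h>0$ let $X_h$ be the space of functions on $\R^3$ that are constant on the cells $h(i+[0,1)^3)$, $i\in\Z^3$. Let $\Pi_h$ denote averaging over cells, and let $D_p^\pm$ be the forward and backward difference quotients with step $h$ in direction $p$. For $h=0$ put $X_0=H^1_{\rm loc}(\R^3)$, $\Pi_0=\mathrm{id}$ and $D_p^\pm=\partial_p$. In both cases
\[
\nabla_h v:=2^{-1/2}\big(D_p^+v,D_p^-v\big)_{p=1,2,3},\qquad \Delta_h:=\sum_{p=1}^3D_p^-D_p^+ .
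\]
Functions on $\Omega$ are extended to $\R^3$ by repeated even reflection in the faces; the extension by zero is written $\one_\Omega v$. We write $Q_r(x)=x+(-r,r)^3$, and $\langle v\rangle_Q$ for the mean of $v$ over $Q$. Radii are always positive.

\subsection{The energy}
Fix an exchange length $\ell>0$ and a polynomial $w$ on $\R^3$. The polynomial covers uniaxial and cubic anisotropy and a uniform applied field. A \emph{state} is a map $\m:\Omega\to\Sp$ whose extension lies in $X_h$. Its energy is
\begin{equation}\label{energy}
E_h(\m)=\int_\Omega\Big(\frac{\ell^2}{2}|\nabla_h\m|^2+w(\m)\Big)+\frac12\int_{\R^3}|\nabla\phi|^2,\qquad \Delta\phi=\nabla\cdot(\one_\Omega\m),\quad\nabla\phi\in L^2(\R^3),
\end{equation}
and its \emph{stray field} is $\Hd:=-\Pi_h\nabla\phi$ on $\Omega$. For $h>0$ this is the standard finite difference energy, with six-neighbour exchange, free boundary conditions and the demagnetizing tensor of Newell et al.\ \cite{newell}. The map $\one_\Omega\m\mapsto\nabla\phi$ is an orthogonal projection in $L^2(\R^3)$. It is bounded in $L^4(\R^3)$ by the Calder\'on--Zygmund inequality, so
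\begin{equation}\label{cz}
\|\Hd\|_{L^4(\Omega)}\le\|\nabla\phi\|_{L^4(\R^3)}\le C.
\end{equation}

\begin{defi}
Let $\rho>0$. A state $\m$ is $\rho$-minimal if $E_h(\m)\le E_h(v)$ for every state $v$ that agrees with $\m$ on $\Omega\setminus Q_\rho(x)$ for some $x\in\R^3$.
\end{defi}
Global minimizers are $\rho$-minimal for every $\rho$. A metastable state that minimizes $E_h$ within $L^2$-distance $\delta$ of itself is $\rho$-minimal if $2(2\rho)^{3/2}<\delta$. For $h=0$ every $H^1$-local minimizer is $\rho$-minimal for some $\rho$; see the remark after Lemma~\ref{lem_almost}.

From now on $c$ and $C$ denote positive constants that depend only on $\Omega,\ell,w,\rho$. The same holds for all named constants. We put $r_0:=\min\{1,\rho,L_1,L_2,L_3\}/10$ and assume $h\le r_0$.

\subsection{Tucker ranks and main results}
A field $\T:\Omega\to\R^3$ has \emph{Tucker rank at most $r$} if $\T\in V_1\otimes V_2\otimes V_3\otimes\R^3$ for subspaces $V_p\subset L^2(0,L_p)$ of dimension at most $r$. For $h>0$ the $V_p$ must consist of cellwise constant functions. Then the components of $\T$ are Tucker tensors in $\bigotimes_p\R^{n_p}$ with common factor matrices, and the $L^2(\Omega)$ norm is $h^{3/2}$ times the Frobenius norm.

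Let $\rk_\epsilon(F)$ be the smallest Tucker rank of a field $\T$ with $\|F-\T\|_{L^2(\Omega)}\le\epsilon$. Define $\rk^1_\epsilon$ in the same way with the energy norm $\|v\|_{L^2(\Omega)}+\|\nabla_hv\|_{L^2(\Omega)}$, and $\rk^\infty_\epsilon$ with the maximum norm.

\begin{thm}\label{main}
There are $\epsilon_0,c,C>0$, depending only on $\Omega,\ell,w,\rho$, with the following property. Let $0\le h\le\epsilon_0$ and $0<\epsilon\le\epsilon_0$, and let $\m$ be a $\rho$-minimal state with stray field $\Hd$. Then each of the numbers $r=\rk_\epsilon(\m)$, $\rk^1_\epsilon(\m)$, $\rk_\epsilon(\Hd)$ satisfies
\begin{equation}\label{bounds}
c\,\log^2\frac{1}{\max\{\epsilon,h\}}\;\le\; r\;\le\; C\,\log\frac1\epsilon\;\log\frac{1}{\max\{\epsilon,h\}} .
\end{equation}
If $h>0$, then moreover
\begin{equation}\label{supbound}
\rk^\infty_\epsilon(\m)\le C\,\log\frac1\epsilon\;\log\frac1h .
\end{equation}
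\end{thm}
For fixed $A\ge1$ and $\epsilon\ge h^A$, both sides of \eqref{bounds} have order $\log^2(1/\epsilon)$. In particular, for $h=0$ the best Tucker approximation of large rank $r$ has an error between $e^{-C\sqrt r}$ and $e^{-c\sqrt r}$.

Both bounds rest on the following estimate.

\begin{thm}\label{grad}
There are $N_0,\Lambda,r_*>0$, depending only on $\Omega,\ell,w,\rho$, such that for $0\le h\le r_0$ every $\rho$-minimal state has the following properties.
\begin{enumerate}
\item[(i)] There is a nonempty set $S\subset\overline\Omega$ of at most $N_0$ points with $|\nabla_h\m(x)|\le\Lambda/\dist(x,S)$ for a.e.\ $x\in\Omega$.
\item[(ii)] $|\nabla_h\m|\le\Lambda$ a.e.\ in the cube $Q_{r_*}(0)$ around the corner $0$.
\end{enumerate}
\end{thm}

\section{Gradient estimates}\label{sec_grad}
In Secs.~\ref{sec_grad}--\ref{sec_low} the state $\m$ is $\rho$-minimal. The constraint gives $-\m\cdot\Delta_h\m=|\nabla_h\m|^2$, also for $h>0$. Hence the Euler--Lagrange equation reads
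\begin{equation}\label{EL}
-\Delta_h\m=|\nabla_h\m|^2\m+f,\qquad f:=\ell^{-2}(I-\m\otimes\m)\big(\Hd-\nabla w(\m)\big).
\end{equation}
Because the boundary conditions are free, the even extensions satisfy \eqref{EL} in all of $\R^3$ (weakly if $h=0$). By \eqref{cz}, $\|f\|_{L^4(\Omega)}\le C$.

\subsection{Comparison lemmas}
\begin{lem}\label{lem_almost}
Let $r\le3r_0$, and let $v\in X_h$ be $\Sp$-valued and equal to $\m$ outside $Q_r(x)$. Then
\[
\int_{\R^3}\big(|\nabla_h\m|^2-|\nabla_hv|^2\big)\le Cr^{9/4}.
\]
\end{lem}
\begin{proof}
The cube meets at most eight reflected copies of $\Omega$. On each copy $v$ defines a competitor $v'$ for $\m$. The anisotropy energies of $v'$ and $\m$ differ by at most $Cr^3$. By \eqref{cz}, their magnetostatic energies differ by at most
\[
\int_\Omega|\nabla\phi|\,|v'-\m|+\tfrac12\|v'-\m\|_{L^2(\Omega)}^2\le Cr^{9/4}.
\]
So the exchange energy of $\m$ exceeds that of $v'$ by at most $Cr^{9/4}$, and we sum over the copies. For $h>0$ there are also pairs of neighbouring cells in different copies. They contribute zero for $\m$ and a nonnegative amount for $v$.
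\end{proof}
\begin{rmk}
Let $h=0$. The same computation shows that a competitor of lower energy, equal to a state $\m$ outside $Q_r(x)$, is $H^1$-close to $\m$ as $r\to0$, uniformly in $x$. Hence an $H^1$-local minimizer is $\rho$-minimal for small $\rho$.
\end{rmk}

The next lemma is the projection argument of Hardt, Kinderlehrer and Lin \cite{hkl}. For lattices see \cite[Lemma~2.3]{garban}.
\begin{lem}\label{lem_proj}
Let $v\in X_h$ with $|v|\le1$, and suppose that $|v|=1$ outside a compact subset of a bounded open set $U$. Then there is an $\Sp$-valued $\tilde v\in X_h$ with $\tilde v=v$ wherever $|v|=1$ and $\int_U|\nabla_h\tilde v|^2\le C\int_U|\nabla_hv|^2$.
\end{lem}
\begin{proof}
For $|a|<1/2$ let $\pi_a(y)=(y-a)/|y-a|$. Its restriction to $\Sp$ has an inverse with uniformly bounded Lipschitz constant. Put $v_a=(\pi_a|_{\Sp})^{-1}\circ\pi_a\circ v$. From $|\pi_a(y)-\pi_a(y')|\le2|y-y'|/|y-a|$ we get $|\nabla_hv_a|\le C|\nabla_hv|/|v-a|$. Since $\int_{|a|<1/2}|y-a|^{-2}\,da\le C$ for all $y$, Fubini's theorem gives a suitable $\tilde v=v_a$.
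\end{proof}

\begin{lem}\label{lem_cacc}
For $h\le r\le r_0$, $x\in\R^3$ and every constant vector $a$ with $|a|\le1$,
\[
\int_{Q_r(x)}|\nabla_h\m|^2\le Cr^{-2}\int_{Q_{3r}(x)}|\m-a|^2+Cr^{9/4}.
\]
\end{lem}
\begin{proof}
Put $e(s)=\int_{Q_s(x)}|\nabla_h\m|^2$ and $I=\int_{Q_{3r}(x)}|\m-a|^2$, and let $r\le s<t\le2r$. Suppose first that $t-s\ge10h$. Choose $\chi\in X_h$ with $0\le\chi\le1$, $\chi=1$ on $Q_{s+h}(x)$, compact support in $Q_{t-h}(x)$ and $|\nabla_h\chi|\le C/(t-s)$. Apply Lemma~\ref{lem_proj} to $v=\m+\chi(a-\m)$ and $U=Q_t(x)$, and then Lemma~\ref{lem_almost} to $\tilde v$. Since $\nabla_hv=0$ on $Q_s(x)$, we obtain
\[
e(s)\le e(t)\le C\big(e(t)-e(s)\big)+C(t-s)^{-2}I+Cr^{9/4}.
\]
If $t-s<10h$, then directly $e(s)\le Ch^{-2}I\le C(t-s)^{-2}I$. In both cases
\[
e(s)\le\tfrac{C}{C+1}\,e(t)+C(t-s)^{-2}I+Cr^{9/4}.
\]
The standard iteration lemma \cite[Ch.~V, Lemma~3.1]{giaquinta} removes the first term on the right and gives $e(r)\le Cr^{-2}I+Cr^{9/4}$.
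\end{proof}

\subsection{Small oscillation}
Define
\[
\Phi(x,r):=\big\langle|\m-\langle\m\rangle_{Q_r(x)}|^2\big\rangle_{Q_r(x)}+r^{5/4}.
\]
\begin{lem}\label{lem_eps}
There is $\eta_0>0$ such that $r\le r_0$ and $\Phi(x,r)\le\eta_0$ imply $|\nabla_h\m|\le C/r$ a.e.\ in $Q_{r/2}(x)$.
\end{lem}
\begin{proof}
By \eqref{EL}, Lemma~\ref{lem_cacc} and the $L^4$ bound for $f$,
\begin{equation}\label{L1}
\int_{Q_{r/3}(x)}|\Delta_h\m|\le Cr\,\Phi(x,r)\qquad(3h\le r\le r_0).
\end{equation}
Let $\theta\le1/30$ and $\theta r\ge h$. Lemma~\ref{lem_lin}(a) with $s=r/3$ and $s'=\theta r$ gives
\[
\Phi(x,\theta r)\le C\theta^{5/4}\Phi(x,r)+C\theta^{-3}\Phi(x,r)^2.
\]
Fix first $\theta$ and then $\eta$ so small that $\Phi(x,r)\le\eta$ implies $\Phi(x,\theta r)\le\theta^{9/8}\Phi(x,r)$.

Now assume $\Phi(x,r)\le\eta$. Iteration gives $\Phi(x,s)\le C(s/r)^{9/8}$ for $h\le s\le r$. By \eqref{L1},
\[
\int_{Q_s(x)}|\Delta_h\m|\le Cs\,(s/r)^{9/8}\qquad(h\le s\le r/3).
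\]
If $r\ge30h$, we apply Lemma~\ref{lem_lin}(b) on $Q_{r/3}(x)$ and split the integral into dyadic shells. The shell of radius $s$ contributes at most $Cs^{-1}(s/r)^{9/8}$. Since $9/8>1$, this sums to $|\nabla_h\m(x)|\le C/r$, where for $h=0$ a fixed null set of points $x$ is excluded. If $r<30h$, the same bound follows from $|\nabla_h\m|\le C/h$.

Finally, $\Phi(x',r/2)\le8\,\Phi(x,r)$ for $x'\in Q_{r/2}(x)$. So we may take $\eta_0=\eta/8$.
\end{proof}

\subsection{Separation of defects}
We use two facts about maps $u\in H^1_{\rm loc}(\R^3;\Sp)$ that minimize $\int|\nabla u|^2$ with respect to compactly supported changes.
\begin{itemize}
\item[(H1)] The map $u$ is smooth outside a discrete set \cite{su}. At a singular point $\xi$, a sequence of rescalings $u(\xi+\lambda_jx)$, $\lambda_j\to0$, converges in $L^2_{\rm loc}$ to $Rx/|x|$ with $R$ orthogonal \cite{bcl}.
\item[(H2)] The map $u$ has at most one singular point. Indeed, by \cite[Theorem~2.1]{al} there is a universal $c>0$ such that a minimizer in $B_D(\xi)$ that is singular at $\xi$ has no other singularity in $B_{cD}(\xi)$. Here $D$ is arbitrary.
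\end{itemize}
To avoid null sets we work with
\[
g(x):=\lim_{s\to0}\|\nabla_h\m\|_{L^\infty(Q_s(x))}\in[0,\infty].
\]
This function is upper semicontinuous and dominates $|\nabla_h\m|$ a.e. For $h>0$ it satisfies $g\le C/h$.

\begin{lem}\label{lem_blow}
Let $\m_k$ be $\rho$-minimal states with mesh sizes $h_k$ and associated functions $g_k$. Let $y_k\in\R^3$, $r_k\to0$ and $h_k/r_k\to0$. Then a subsequence of $u_k(x):=\m_k(y_k+r_kx)$ converges in $L^2_{\rm loc}$ to a minimizing map $u$ as above. If $x_k\to\xi$ and $r_k\,g_k(y_k+r_kx_k)\to\infty$, then $u$ is singular at $\xi$.
\end{lem}
\begin{proof}
The map $u_k$ lives on a shifted grid of size $\tilde h_k=h_k/r_k$. We write $\nabla_k$ for the corresponding gradient and $Q_R=Q_R(0)$. Lemma~\ref{lem_cacc} gives $\int_{Q_R}|\nabla_ku_k|^2\le CR+o(1)$. By the Kolmogorov--Riesz theorem, a subsequence converges in $L^2_{\rm loc}$ to some $u\in H^1_{\rm loc}(\R^3;\Sp)$, and $\nabla_ku_k\rightharpoonup\nabla_0u$ weakly in $L^2_{\rm loc}$.

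Let $v\in H^1_{\rm loc}(\R^3;\Sp)$ equal $u$ outside $Q_R$. We first discretize $v$. If $h_k=0$, put $v_k=v$. Otherwise, for $a\in[0,1)^3$, let $v^a$ take the value $v(y+\tilde h_ka)$ on the cell with lower corner $y$. Averaging over $a$ and using Poincar\'e's inequality on each cell gives
\[
\int_{[0,1)^3}\int_{Q_{R+1}}\big(|\nabla_kv^a|^2+\tilde h_k^{-1}|v^a-v|^2\big)\,dx\,da\le\int_{Q_{R+1}}|\nabla v|^2+o(1).
\]
Let $v_k$ be one of the $v^a$ for which the inner integral does not exceed its mean. Then $v_k\to v$ in $L^2(Q_{R+1})$. The gradients converge weakly and their norms obey the above bound, so $\nabla_kv_k\to\nabla_0v$ strongly in $L^2(Q_{R+1})$.

Divide $Q_{R+1}\setminus Q_R$ into $J$ shells of width $1/J$. Along a subsequence, one fixed shell $A=Q_t\setminus\overline Q_s$ satisfies $\int_A(|\nabla_ku_k|^2+|\nabla_kv_k|^2)\le C'/J$, with $C'$ independent of $J$ and $k$. Take grid cutoff functions $\chi_k$ that change from $1$ to $0$ within the middle third of $A$ and satisfy $|\nabla_k\chi_k|\le CJ$. Apply Lemma~\ref{lem_proj} to $\chi_kv_k+(1-\chi_k)u_k$ with $U=A$, and then the rescaled Lemma~\ref{lem_almost}. This gives
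\[
\int_{Q_s}|\nabla_ku_k|^2\le\int_{Q_s}|\nabla_kv_k|^2+\frac{CC'}{J}+CJ^2\int_A|u_k-v_k|^2+Cr_k^{5/4}(R+1)^{9/4}.
\]
Since $u=v$ outside $Q_R$, letting $k\to\infty$ and then $J\to\infty$ gives $\int_{Q_R}|\nabla u|^2\le\int_{Q_R}|\nabla v|^2$. So $u$ is minimizing.

Suppose that $u$ is smooth near $\xi$. For some small $\sigma$ its mean square oscillation on $Q_\sigma(\xi)$ is less than $\eta_0/2$. Then, for large $k$, Lemma~\ref{lem_eps} applies to $\m_k$ on $Q_{\sigma r_k}(y_k+r_k\xi)$. It gives $r_k\,g_k(y_k+r_kx_k)\le C/\sigma$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{grad}]
We claim that there are $\Lambda,r_1>0$ with
\begin{equation}\label{twopoint}
\min\{g(x),g(x')\}\le\Lambda/|x-x'|\qquad\text{for }0<|x-x'|\le r_1 .
\end{equation}
Otherwise there are states $\m_k$ and points $y_k,y_k'$ such that $r_k:=|y_k-y_k'|\le1/k$ and both $r_kg_k(y_k)$ and $r_kg_k(y_k')$ exceed $k$. Then $h_k/r_k\le C/k$. A subsequence of $(y_k'-y_k)/r_k$ converges to a unit vector. By Lemma~\ref{lem_blow}, the limit $u$ is singular at this vector and at $0$. This contradicts (H2).

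Cover $\overline\Omega$ by $N_0$ closed boxes in $\overline\Omega$ of diameter at most $r_1$. In each box choose a point where $g$ is maximal, and let $S$ be the set of these points. Applying \eqref{twopoint} to $x$ and the point chosen in its box proves (i).

Suppose that (ii) fails for all choices of the constants. Then there are states $\m_k$ and points $z_k$ with $|z_k|\le1/k$ and $g_k(z_k)\ge k$. In particular $h_k\le C/k$. Lemma~\ref{lem_blow} with $y_k=0$, $r_k=k^{-1/2}$ and $x_k=z_k/r_k$ gives a limit $u$ that is singular at $0$. The extension by reflection makes $u$ even, $u(-x)=u(x)$. But $Rx/|x|$ is odd, which contradicts (H1).
\end{proof}

\section{Tucker approximation}\label{sec_up}
\subsection{Differences of high order}
We work in the direction $x_1$; the other two directions are treated in the same way. Let $\tau=h$ if $h>0$, and let $\tau>0$ be arbitrary if $h=0$. Put $DF(x)=(F(x+\tau e_1)-F(x))/\tau$. Fix an interval $(t-d,t+d)\subset(0,L_1)$, where $t\in h\Z$ and $d\in2h\Z$ if $h>0$. Define
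\[
\Sigma_{k,\sigma}:=\{x\in\R^3:\ t-\sigma<x_1,\ \ x_1+k\tau<t+\sigma\}.
\]
This is the set of points at which the stencil of $D^k$ stays in the slab $|x_1-t|<\sigma$.

\begin{lem}\label{lem_diff}
Assume $|\nabla_h\m|\le\Lambda/d$ a.e.\ in the slab $|x_1-t|<d$. There is $B\ge1$, independent of $h,\tau,t,d$, such that for all $k\ge1$
\[
\|D^k\m\|_{L^\infty(\Sigma_{k,d/2})}+\|D^k\Hd\|_{L^4(\Sigma_{k,d/2}\cap\Omega)}\le k!\,(B/d)^k .
\]
\end{lem}
\begin{proof}
\emph{Weighted norms.} Put
\[
[F]_{k,q}:=\sup_{0<\sigma<d}\frac{(d-\sigma)^k}{k!}\,\|D^kF\|_{L^q(\Sigma_{k,\sigma})},
\]
where $\sigma$ is restricted to $h\Z$ if $h>0$. The discrete Leibniz rule
\[
D^k(FG)(x)=\sum_{j=0}^k\binom kjD^jF(x)\,D^{k-j}G(x+j\tau e_1)
\]
gives
\begin{equation}\label{leibniz}
[FG]_{k,q}\le\sum_{j=0}^k[F]_{j,\infty}[G]_{k-j,q}.
\end{equation}
We also have the trivial bound
\begin{equation}\label{trivial}
\|D^kF\|_{L^q(\Sigma_{k,\sigma})}\le\frac2\tau\,\|D^{k-1}F\|_{L^q(\Sigma_{k-1,\sigma})}.
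\end{equation}
A difference quotient is an average of derivatives, or, for $\m$ on a grid, equal to $D_1^+\m$. Hence
\begin{equation}\label{lower1}
\begin{aligned}
\|D^k\m\|_{L^\infty(\Sigma_{k,\sigma})}&\le\sqrt2\,\|D^{k-1}\nabla_h\m\|_{L^\infty(\Sigma_{k-1,\sigma})},\\
\|D^k\phi\|_{L^4(\Sigma_{k,\sigma})}&\le\|D^{k-1}\nabla\phi\|_{L^4(\Sigma_{k-1,\sigma})}.
\end{aligned}
\end{equation}
Define
\[
a_k=[\m]_{k,\infty},\qquad b_k=d\,[\nabla_h\m]_{k,\infty},\qquad c_k=[\nabla\phi]_{k,4},\qquad y_k=a_k+b_k+c_k .
\]
We have $1\le y_0\le C$, and all $y_k$ are finite by \eqref{trivial}. From \eqref{lower1} we get $a_k\le\sqrt2\,b_{k-1}$.

Inside the slab, $D$ commutes with multiplication by $\one_\Omega$ and with the reflections in $x_2$ and $x_3$. For $h>0$ it also commutes with $\Pi_h$, and $\Sigma_{k,\sigma}$ is a union of cells up to a null set. Therefore $[\one_\Omega\Hd]_{k,4}\le c_k$. The function $f$ is polynomial in $\m$ and affine in $\Hd$. So by \eqref{leibniz} there is $N\ge3$, depending only on $w$, with
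\begin{equation}\label{nonlin}
d^2\big[|\nabla_h\m|^2\m\big]_{k,\infty}+[\one_\Omega f]_{k,4}\le C\,(y^N)_k .
\end{equation}
Here $(y^N)_k$ is the $k$-th coefficient of the formal series $(\sum_jy_jz^j)^N$. Lower powers of the series are dominated by this one because $y_0\ge1$.

\emph{Recursion.} Let $0<\theta\le1/2$ be a parameter; the constants $C$ below do not depend on it. Fix $k\ge1$ and $\sigma$. We estimate the terms belonging to this $\sigma$ in the suprema that define $b_k$ and $c_k$.

If $\theta(d-\sigma)/k<20h$, then \eqref{trivial} bounds these terms by $40\,\theta^{-1}b_{k-1}$ and $40\,\theta^{-1}c_{k-1}$.

Otherwise choose $s$, in $h\Z$ if $h>0$, with
\[
\frac{\theta(d-\sigma)}{2k}\le s\le\frac{\theta(d-\sigma)}{k},
\]
and put $\sigma'=\sigma+s$. Then $s\ge10h$, and $Q_s(x)\subset\Sigma_{k,\sigma'}$ for $x\in\Sigma_{k,\sigma}$. Moreover
\begin{equation}\label{weights}
(d-\sigma)^j\le2(d-\sigma')^j\quad(j\le k),\qquad\frac{(d-\sigma)^k}{k!\,s}\le\frac2\theta\,\frac{(d-\sigma)^{k-1}}{(k-1)!}.
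\end{equation}

The potential satisfies $\Delta D^k\phi=\nabla\cdot D^k(\one_\Omega\m)$ with the continuum Laplacian, for every $h$. Cover $\Sigma_{k,\sigma}$ by cubes $Q_{s/2}(x)$, $x\in\Sigma_{k,\sigma}$, whose doubles have bounded overlap. Summing the fourth powers of \eqref{localcz} gives
\[
\|D^k\nabla\phi\|_{L^4(\Sigma_{k,\sigma})}\le C\|D^k\m\|_{L^\infty(\Sigma_{k,\sigma'})}+Cs^{-1}\|D^k\phi\|_{L^4(\Sigma_{k,\sigma'})}.
\]
Together with \eqref{lower1}, \eqref{weights} and the first case, this yields $c_k\le Ca_k+C\theta^{-1}c_{k-1}$.

For the magnetization we apply Lemma~\ref{lem_lin}(b) to $D^k\m$ and use \eqref{EL}. On $Q_s(0)$ the function $|y|^{-2}$ has $L^1$ norm $Cs$ and $L^{4/3}$ norm $Cs^{1/4}$. Thus
\begin{align*}
\|D^k\nabla_h\m\|_{L^\infty(\Sigma_{k,\sigma})}\le{}&Cs^{-1}\|D^k\m\|_{L^\infty(\Sigma_{k,\sigma'})}+Cs\,\big\|D^k(|\nabla_h\m|^2\m)\big\|_{L^\infty(\Sigma_{k,\sigma'})}\\
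&+Cs^{1/4}\|D^k(\one_\Omega f)\|_{L^4(\Sigma_{k,\sigma'})}.
\end{align*}
Multiply by $d\,(d-\sigma)^k/k!$ and use \eqref{lower1}--\eqref{weights} and $s\le\theta d\le\theta L_1$. Together with the first case, this yields $b_k\le C\theta^{-1}b_{k-1}+C\theta^{1/4}(y^N)_k$. Altogether
\begin{equation}\label{rec}
y_k\le C_1\theta^{-1}y_{k-1}+C_1\theta^{1/4}(y^N)_k\qquad(k\ge1).
\end{equation}

\emph{Majorization.} Fix $k_0$ and put $Y(z)=\sum_{k=1}^{k_0}y_kz^k$ for $z\ge0$. By \eqref{rec},
\[
Y\le C_1\theta^{-1}z\,(y_0+Y)+C_1\theta^{1/4}\big((y_0+Y)^N-y_0^N\big).
\]
Using $y_0\le C$, fix $\theta$ such that $C_1\theta^{1/4}N(y_0+1)^{N-1}\le1/2$. Then $Y(z)\le1$ implies $Y(z)\le2C_1\theta^{-1}(y_0+1)z$. The right-hand side is at most $1/2$ for $z\le z_0$, where $z_0>0$ is a constant independent of $k_0$. Since $Y(0)=0$, continuity gives $Y(z_0)\le1/2$. Hence $y_k\le z_0^{-k}$ for all $k\ge1$, and taking $\sigma=d/2$ proves the lemma.
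\end{proof}

\subsection{Construction of the factors}
Let $Z\subset[0,L_1]$ consist of $0$, $L_1$ and the first coordinates of the points of the set $S$ from Theorem~\ref{grad}. In this subsection all intervals are unions of cells if $h>0$, and polynomials in $x_1$ are evaluated at cell midpoints. We call an interval $J\subset(0,L_1)$ \emph{admissible} if $|J|\le\dist(J,Z)/(8B)$. Put $\Omega_J=J\times(0,L_2)\times(0,L_3)$.

\begin{lem}\label{lem_poly}
Let $J$ be admissible and $k\ge1$. There are polynomials $P,P'$ in $x_1$ of degree less than $k$, with coefficients depending on $(x_2,x_3)$, such that
\[
\|\m-P\|_{L^\infty(\Omega_J)}+\|\Hd-P'\|_{L^4(\Omega_J)}\le2^{-k}.
\]
\end{lem}
\begin{proof}
Let $t$ be the left endpoint of $J$. Choose $d$ between $\dist(J,Z)/4$ and $\dist(J,Z)/2$, with $d\in2h\Z$ if $h>0$. This is possible because $\dist(J,Z)\ge8h$. The interval $(t-d,t+d)$ has distance at least $d$ from $Z$. So Lemma~\ref{lem_diff} applies by Theorem~\ref{grad}(i), and $|J|\le d/(2B)$.

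For $h>0$ and $x_1\in(t,t+h)$ we use Newton's formula
\[
F(x+jhe_1)=\sum_{i<k}\binom ji h^iD^iF(x)+h^k\sum_{l=0}^{j-k}\binom{j-l-1}{k-1}D^kF(x+lhe_1).
\]
The first sum is a polynomial in $j$ of degree less than $k$. For $jh<|J|$, the second sum is a discrete convolution of values of $D^kF$ in $\Sigma_{k,d/2}$ with nonnegative weights of total mass at most $|J|^k/k!$. Young's inequality and Lemma~\ref{lem_diff} bound the error by $(B|J|/d)^k\le2^{-k}$.

For $h=0$, letting $\tau\to0$ in Lemma~\ref{lem_diff} gives the same bounds for $\partial_1^k\m$ and $\partial_1^k\Hd$. We then use Taylor's formula with integral remainder.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
Let $0<\delta\le1/2$ with $\delta\ge h$. Starting from $(0,L_1)$, bisect every interval that is not admissible and is longer than $\delta$, as evenly as the grid allows. Intervals of generation $j$ have length comparable to $2^{-j}$. A non-admissible interval $J$ lies within distance $8B|J|$ of $Z$, and $\#Z\le N_0+2$. So each generation contains at most $C$ intervals.

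The final partition therefore has at most $C\log(1/\delta)$ intervals and satisfies $\sum_J|J|^{1/2}\le C$. Its non-admissible intervals have total length at most $C\delta$, and they are single cells if $\delta=h$. Let $V_1$ be the space of piecewise polynomials of degree less than $k$ on this partition, and construct $V_2,V_3$ in the same way. Then
\begin{equation}\label{dim}
\dim V_p\le Ck\log(1/\delta).
\end{equation}

\emph{The $L^2$ norm.} Let $P_p$ be the orthogonal projection onto $V_p$, acting in the variable $x_p$, and let $F=\m$ or $F=\Hd$. We use Lemma~\ref{lem_poly} on the admissible intervals and $\|F\|_{L^4(\Omega)}\le C$ on the others. H\"older's inequality gives
\[
\|F-P_1P_2P_3F\|_{L^2(\Omega)}\le\sum_{p=1}^3\|F-P_pF\|_{L^2(\Omega)}\le C2^{-k}+C\delta^{1/4}.
\]
The last term is absent if $\delta=h$, since the projection is exact on single cells. Choose $\delta=\max\{h,\epsilon^5\}$ and $k=\lceil2\log_2(1/\epsilon)\rceil$. For small $\epsilon_0$ the error is at most $\epsilon$, and \eqref{dim} is the upper bound in \eqref{bounds}.

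\emph{The maximum norm.} Take $\delta=h$. On each interval choose interpolation cells that maximize the modulus of the Vandermonde determinant; on intervals with at most $k$ cells, take all cells. By Cramer's rule the Lagrange basis is bounded by $1$ on the grid. This gives projections $P_p'$ onto $V_p$ of norm at most $k$ in the maximum norm. Hence $\|\m-P_p'\m\|_\infty\le(1+k)2^{-k}$ and $\|\m-P_1'P_2'P_3'\m\|_\infty\le Ck^32^{-k}$. This proves \eqref{supbound}.

\emph{The energy norm.} Let $\Gamma_M$ be the tensor product of the orthogonal projections onto the first $M$ cosine modes in each direction (onto all modes if $M\ge n_p$). These modes diagonalize $\Delta_h$ with free boundary conditions, and the $j$-th eigenvalue of $-D_p^-D_p^+$ is comparable to $j^2$. So $\Gamma_M$ does not increase Tucker ranks, and $\|\nabla_h\Gamma_Mv\|_{L^2}\le CM\|v\|_{L^2}$.

The remainder $u=\m-\Gamma_M\m$ has mean zero and satisfies $\|u\|_{L^2}\le CM^{-1}\|\nabla_hu\|_{L^2}$. The (discrete) Sobolev inequality gives $\|u\|_{L^6}\le C\|\nabla_hu\|_{L^2}$. By Theorem~\ref{grad}(i) and \eqref{EL}, $\|\Delta_h\m\|_{L^{4/3}(\Omega)}\le C$. Therefore
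\[
\|\nabla_hu\|_{L^2}^2=-\int_\Omega u\cdot\Delta_h\m\le C\|u\|_{L^4}\le C\|u\|_{L^2}^{1/4}\|u\|_{L^6}^{3/4}\le CM^{-1/4}\|\nabla_hu\|_{L^2}.
\]
Take $M=\lceil\epsilon^{-5}\rceil$ and $\T$ with $\|\m-\T\|_{L^2}\le\epsilon^7$. Then $\m-\Gamma_M\T$ has energy norm at most $C\epsilon^{5/4}+C\epsilon^2\le\epsilon$. Hence $\rk^1_\epsilon(\m)\le\rk_{\epsilon^7}(\m)$, which completes the proof.
\end{proof}

\section{Lower bounds}\label{sec_low}
\subsection{The field at an edge}
By Theorem~\ref{grad}(ii), $|\m(x)-\m(y)|\le C(|x-y|+h)$ near the corner $0$. Every unit vector $\mu$ satisfies
\[
\sum_{i<j}\big(\mu_i^2+\mu_j^2-4\mu_i^2\mu_j^2\big)=2-4\sum_{i<j}\mu_i^2\mu_j^2\ge\frac23 .
\]
Take $\mu=\m(0)$ and relabel the axes so that the term $(i,j)=(1,2)$ is at least $2/9$. Let $x_0=(0,0,\xi)$ with a small constant $\xi>0$, and let $h$ be small. Then $\m_0:=\m(x_0)=(a,b,*)$ satisfies
\[
|\m_0\times(b,a,0)|^2=a^2+b^2-4a^2b^2\ge1/9 .
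\]
So there is a unit vector $\nu\perp\m_0$ with $\nu\cdot(b,a,0)\ge1/3$. With $z=x_1+ix_2$ we define
\[
K(x):=\alpha\log|z|+\beta\arg z,\qquad\alpha:=-\frac{\nu\cdot(b,a,0)}{2\pi},\qquad\beta:=-\frac{\nu\cdot(a,-b,0)}{2\pi}.
\]
Note that $|\alpha|\ge1/(6\pi)$.

\begin{lem}\label{lem_edge}
There is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $h\le\delta^2$ and $U=(\delta^{9/8},\delta)^2\times(\xi,\xi+\delta)$. For each of the functions $F=\nu\cdot\Hd$ and $F=-\ell^2\,\nu\cdot\Delta_h\m$ there is $\kappa\in\R$ with
\[
\|F-K-\kappa\|_{L^2(U)}\le C\delta^{7/4}.
\]
\end{lem}
\begin{proof}
We split $\one_\Omega\m$ into $\one_\Omega\m_0$ and the parts of $\one_\Omega(\m-\m_0)$ inside and outside $Q_{4\delta}(x_0)$.

The field $H^0$ of $\one_\Omega\m_0$ is generated by constant charges on the faces. The faces $x_1=0$ and $x_2=0$ carry the charges $-a$ and $-b$. We discard the other four faces and extend these two to infinite strips in direction $x_3$. Near $x_0$ this changes $H^0$ by a function with bounded gradient. The strips generate a planar field, given by
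\[
H_1-iH_2=-\frac{a}{2\pi}\int_0^{L_2}\frac{ds}{z-is}-\frac{b}{2\pi}\int_0^{L_1}\frac{ds}{z-s}=\frac{ia-b}{2\pi}\log z+(\text{holomorphic near }z=0).
\]
Hence $\nu\cdot H^0-K$ has bounded gradient in $\Omega$ near $x_0$.

We have $|\m(y)-\m_0|\le C(|y-x_0|+h)$ in $\Omega$. So the inner part has $L^2$ norm at most $C\delta^{5/2}$, and the same holds for its field. On $Q_{2\delta}(x_0)$ the field of the outer part has gradient at most
\[
C\int_{\Omega\setminus Q_{4\delta}(x_0)}|y-x_0|^{-3}\,dy\le C\log(1/\delta).
\]
Thus for some constant $\kappa$,
\[
\|-\nu\cdot\nabla\phi-K-\kappa\|_{L^2(\Omega\cap Q_{2\delta}(x_0))}\le C\delta^{5/2}\log(1/\delta).
\]
Cell averaging is a contraction in $L^2$, and $|\Pi_hK-K|\le Ch\delta^{-9/8}\le C\delta^{7/8}$ on $U$. This proves the claim for $\nu\cdot\Hd$.

By \eqref{EL},
\[
-\ell^2\,\nu\cdot\Delta_h\m=\nu\cdot\Hd-\nu\cdot\nabla w(\m)+(\nu\cdot\m)\big(\ell^2|\nabla_h\m|^2-\m\cdot(\Hd-\nabla w(\m))\big).
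\]
On $U$ we have $|\nu\cdot\m|+|\nabla w(\m)-\nabla w(\m_0)|\le C\delta$ and $|\nabla_h\m|\le\Lambda$. Also $\|\Hd\|_{L^2(U)}\le C\delta^{3/4}$ by \eqref{cz}. The second claim follows.
\end{proof}

\subsection{Test functions}
We construct a space of dimension of order $\log^2(1/\delta)$ whose nonzero elements all detect $K$. An approximation of smaller rank must miss one of them.

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Put $\delta=\max\{\epsilon,h\}^{1/4}$. Then $h\le\delta^2$, and $\delta$ is as small as we like if $\epsilon_0$ is small. Fix $\omega\in C_c^\infty(0,1)$ with integral $1$, and let $W\ge1$ be a parameter.

The interval $(\frac98\log\delta,\log\delta)$ has length $\frac18\log(1/\delta)$. It therefore holds $\lfloor\frac W8\log(1/\delta)\rfloor$ translates of $\omega(W\,\cdot)$ with disjoint supports. Let $\mathcal F$ be their real span. Every $\zeta\in\mathcal F$ with $\|\zeta\|_{L^2}=1$ satisfies $\|\zeta^{(j)}\|_{L^2}\le CW^j$ for $j\le4$. For such $\zeta$ define $\psi(x)=\psi_1(x_1)\psi_2(x_2)\psi_3(x_3)$ by
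\[
\psi_1(x_1)=\frac{\zeta(\log x_1)}{x_1},\qquad\psi_2(x_2)=\frac{\zeta''(\log x_2)}{x_2},\qquad\psi_3(x_3)=\frac1\delta\,\omega\Big(\frac{x_3-\xi}{\delta}\Big).
\]
Then $\psi\in C_c^\infty(U)$, $\int\psi=0$, and $\Delta_h\psi$ is supported in $\Omega$. Moreover
\begin{equation}\label{psinorm}
\|\psi\|_{L^2}\le CW^2\delta^{-13/8},\qquad\|\Delta_h\psi\|_{L^2}\le\sum_{p=1}^3\|\partial_p^2\psi\|_{L^2}\le CW^4\delta^{-31/8}.
\end{equation}

In the variables $x_1=e^s$, $x_2=e^t$ we have
\[
\partial_t^2\log|z|=\tfrac12\sech^2(t-s),\qquad\partial_t^2\arg z=\tfrac12\sech'(t-s).
\]
We integrate by parts twice in $t$. The second kernel is odd and drops out of the resulting quadratic form, so
\[
\int K\psi=\frac\alpha2\iint\sech^2(t-s)\,\zeta(s)\zeta(t)\,ds\,dt=\alpha\int_\R\frac{\pi\lambda/2}{\sinh(\pi\lambda/2)}\,|\hat\zeta(\lambda)|^2\,\frac{d\lambda}{2\pi}.
\]
Here $|\hat\zeta|^2d\lambda/2\pi$ is a probability measure with first absolute moment at most $\|\zeta'\|_{L^2}$. Since $u/\sinh u\ge e^{-|u|}$, Jensen's inequality gives
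\[
\Big|\int K\psi\Big|\ge|\alpha|\exp\Big(-\frac\pi2\|\zeta'\|_{L^2}\Big)\ge|\alpha|\,e^{-C_0W}.
\]
Choose $W=\log(1/\delta)/(16C_0)$. Then $\dim\mathcal F\ge c\log^2(1/\delta)$ and $|\int K\psi|\ge c\,\delta^{1/16}$.

By Lemma~\ref{lem_edge}, \eqref{psinorm} and $\int\psi=0$, replacing $K$ by either function $F$ of the lemma changes the integral by at most $CW^2\delta^{1/8}$. This is negligible for small $\delta$. Moving $\Delta_h$ onto $\psi$, we conclude that for \emph{every} normalized $\zeta\in\mathcal F$
\begin{equation}\label{detect}
\Big|\int(\nu\cdot\Hd)\,\psi\Big|\ge c\,\delta^{1/16},\qquad\Big|\int(\nu\cdot\m)\,\Delta_h\psi\Big|\ge c\,\delta^{1/16}.
\end{equation}

Now let $\T\in V_1\otimes V_2\otimes V_3\otimes\R^3$ with $2\dim V_1<\dim\mathcal F$. The requirements $\psi_1\perp V_1$ and $D_1^-D_1^+\psi_1\perp V_1$ are at most $2\dim V_1$ linear conditions on $\zeta$. So some normalized $\zeta\in\mathcal F$ satisfies them. For this $\zeta$,
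\[
\int(\nu\cdot\T)\,\psi=\int(\nu\cdot\T)\,\Delta_h\psi=0 .
\]
By \eqref{psinorm}, \eqref{detect} and the Cauchy--Schwarz inequality, both $\|\Hd-\T\|_{L^2}$ and $\|\m-\T\|_{L^2}$ are at least
\[
c\,W^{-4}\delta^{63/16}>\delta^4\ge\epsilon .
\]
Hence $\rk_\epsilon(\Hd)$ and $\rk_\epsilon(\m)$ are at least $\frac12\dim\mathcal F\ge c\log^2(1/\delta)$. Finally $\rk_\epsilon^1(\m)\ge\rk_\epsilon(\m)$.
\end{proof}

\begin{rmk}
Imposing the conditions on $\psi_2$ instead of $\psi_1$ gives the same bound for $\dim V_2$. So two of the three modes need large rank. The Tensor Train ranks of an order-3 tensor are its ranks in the first and third modes. Hence \eqref{bounds} and \eqref{supbound} also hold for the largest Tensor Train rank of the three components. The lower bound in \eqref{bounds} holds for the canonical rank as well.
\end{rmk}

\section{Some practical issues}\label{sec_pract}
\begin{cor}\label{cor}
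Under the assumptions of Theorem~\ref{main}, let $h>0$ and $n=\max_pn_p$.
\begin{enumerate}
\item[(i)] The state $\m$ can be stored with entrywise error $\epsilon$ in $\mathcal O(nr+r^3)$ numbers in Tucker format and in $\mathcal O(nr^2)$ numbers in Tensor Train format, where $r=\log n\,\log(1/\epsilon)$. For error $\epsilon$ in the energy norm, the same holds with $r=\log^2(1/\epsilon)$.
\item[(ii)] If $\m$ is a global minimizer, there is $\T$ of Tucker rank $\mathcal O(\log n\,\log(n/\epsilon))$ with $|\T|\ge1/2$ and
\[
E_h(\T/|\T|)\le\min E_h+\epsilon .
\]
\end{enumerate}
\end{cor}
\begin{proof}
Part (i) is a parameter count. For (ii), note that $|E_h(v)-E_h(\m)|\le Ch^{-2}\|v-\m\|_\infty$ for all states $v$, and that $\|\T/|\T|-\m\|_\infty\le2\|\T-\m\|_\infty$. Apply \eqref{supbound} with accuracy $c\,\epsilon h^2$.
\end{proof}

At fixed entrywise error, the Tensor Train storage is thus $\mathcal O(n\log^2n)$. For families of states that are $\rho$-minimal with fixed $\rho$, the refinement exponent measured in \cite{valet} is therefore asymptotically $1$.

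At fixed small $\epsilon$, the rank of the stray field grows at most like $\log n$, and it stays bounded once $h<\epsilon$. This is the counterpart, for minimizers and the cell-averaged field, of the logarithmic growth observed in \cite{source}. The FFT-based potential evaluation of \cite{source} costs $n\log n$ times a polynomial in the ranks. Theorem~\ref{main} shows that, for $\rho$-minimal states, the input can be chosen with polylogarithmic ranks.

\section{Conclusion}
Minimizers of the micromagnetic energy \eqref{energy} on a cuboid, discrete or continuous, have polylogarithmic Tucker ranks with constants independent of the mesh. The order $\log^2(1/\epsilon)$ is attained by every minimizer and by its stray field, as long as the small tolerance $\epsilon$ exceeds a fixed power of $h$. For smaller tolerances the two bounds in \eqref{bounds} no longer match.

The constants come from a compactness argument and are not explicit. In particular, we do not determine how the ranks grow with the size of the body relative to the exchange length. The results do not cover Dzyaloshinskii--Moriya interactions, or discrete critical points that are not $\rho$-minimal for a mesh-independent $\rho$. They establish that accurate low-rank representations exist, but not that a particular solver finds them.

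\appendix
\section{Linear estimates}\label{app}
We use three standard facts. First, the fundamental solution $G_h$ of $-\Delta_h$ in three dimensions satisfies
\begin{equation}\label{green}
|G_h(x)|\le\frac{C}{h+|x|},\qquad|\nabla_hG_h(x)|\le\frac{C}{(h+|x|)^2};
\end{equation}
for $h>0$ see \cite[Theorem~4.3.1]{lawler}. Second, let $s\ge10h$ and let $u\in X_h$ satisfy $\Delta_hu=0$ in $Q_{9s/10}(x)$. Then for every constant $a$,
\begin{equation}\label{interior}
\|\nabla_hu\|_{L^\infty(Q_{3s/5}(x))}\le Cs^{-1}\big\langle|u-a|^2\big\rangle_{Q_s(x)}^{1/2};
\end{equation}
for $h>0$ see \cite{thomee}. Third, solutions of $\Delta u=\nabla\cdot F$ satisfy the local Calder\'on--Zygmund estimate
\begin{equation}\label{localcz}
\|\nabla u\|_{L^4(Q_{s/2}(x))}\le C\|F\|_{L^4(Q_s(x))}+Cs^{-1}\|u\|_{L^4(Q_s(x))}.
\end{equation}

\begin{lem}\label{lem_lin}
Let $v\in X_h$ with $\Delta_hv\in L^1_{\rm loc}$. Let $s\ge10h$ and $Q=Q_s(x)$.
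\begin{enumerate}
\item[(a)] For $h\le s'\le s/2$, $Q'=Q_{s'}(x)$ and every constant $a$,
\[
\big\langle|v-\langle v\rangle_{Q'}|^2\big\rangle_{Q'}\le C\Big(\frac{s'}{s}\Big)^2\big\langle|v-a|^2\big\rangle_Q+C\Big(\frac{s}{s'}\Big)^3s^{-2}\|\Delta_hv\|_{L^1(Q)}^2 .
\]
\item[(b)] For all $x$ outside a null set that does not depend on $s$, and for all $x$ if $h>0$,
\[
|\nabla_hv(x)|\le Cs^{-1}\big\langle|v|^2\big\rangle_Q^{1/2}+C\int_Q\frac{|\Delta_hv(y)|}{(h+|x-y|)^2}\,dy .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $U$ be the union of the cells contained in $Q$, or $U=Q$ if $h=0$. Put $v_1=-G_h*(\one_U\Delta_hv)$, with discrete convolution if $h>0$. Then $u=v-v_1$ satisfies \eqref{interior}. By \eqref{green} and Young's inequality,
\[
\big\langle|v_1|^2\big\rangle_Q\le Cs^{-2}\|\Delta_hv\|^2_{L^1(Q)}.
\]
The oscillation of $u$ on $Q'$ is at most $Cs'$ times the left-hand side of \eqref{interior}. This gives (a).

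For (b), estimate $\nabla_hv_1$ by \eqref{green} and $\nabla_hu$ by \eqref{interior}. The term $s^{-2}\|\Delta_hv\|_{L^1(Q)}$ is bounded by a constant times the integral in (b). If $h=0$, this argument gives the estimate at almost every point of the inner half of each cube with rational centre and radius. For given $x$ and $s$ we choose such a cube inside $Q_s(x)$, of comparable size and containing $x$ in its inner half.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abert} C. Abert, L. Exl, G. Selke, A. Drews, T. Schrefl. Numerical methods for the stray-field calculation: A comparison of recently developed algorithms. \emph{J. Magn. Magn. Mater.} 326 (2013), 176--185.
\bibitem{al} F. J. Almgren, E. H. Lieb. Singularities of energy minimizing maps from the ball to the sphere: examples, counterexamples, and bounds. \emph{Ann. of Math.} 128 (1988), 483--530.
\bibitem{bcl} H. Brezis, J.-M. Coron, E. H. Lieb. Harmonic maps with defects. \emph{Comm. Math. Phys.} 107 (1986), 649--705.
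\bibitem{brown} W. F. Brown. \emph{Micromagnetics}. Interscience, 1963.
\bibitem{carbou} G. Carbou. Regularity for critical points of a non local energy. \emph{Calc. Var. Partial Differential Equations} 5 (1997), 409--433.
\bibitem{source} L. Exl, C. Abert, N. J. Mauser, T. Schrefl, H. P. Stimming, D. Suess. FFT-based Kronecker product approximation to micromagnetic long-range interactions. arXiv:1212.3509, 2012.
\bibitem{exl12} L. Exl, W. Auzinger, S. Bance, M. Gusenbauer, F. Reichel, T. Schrefl. Fast stray field computation on tensor grids. \emph{J. Comput. Phys.} 231 (2012), 2840--2850.
\bibitem{garban} C. Garban, N. de Montgolfier. Regularity theory for lattice based harmonic maps and low temperature Gibbs measures of the spin-$O(N)$ model. arXiv:2610.16833, 2026.
\bibitem{giaquinta} M. Giaquinta. \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}. Princeton University Press, 1983.
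\bibitem{goncharov} A. V. Goncharov, G. Hrkac, J. S. Dean, T. Schrefl. Kronecker product approximation of demagnetizing tensors for micromagnetics. \emph{J. Comput. Phys.} 229 (2010), 2544--2549.
\bibitem{grasedyck} L. Grasedyck. Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. \emph{Computing} 72 (2004), 247--265.
\bibitem{hk} R. Hardt, D. Kinderlehrer. Some regularity results in ferromagnetism. \emph{Comm. Partial Differential Equations} 25 (2000), 1235--1258.
\bibitem{hkl} R. Hardt, D. Kinderlehrer, F.-H. Lin. Stable defects of minimizers of constrained variational principles. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 5 (1988), 297--322.
\bibitem{huber} A. Huber. Boundary regularity for minimizers of the micromagnetic energy functional. arXiv:1006.4766, 2010.
\bibitem{joseph} R. I. Joseph, E. Schl\"omann. Demagnetizing field in nonellipsoidal bodies. \emph{J. Appl. Phys.} 36 (1965), 1579--1593.
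\bibitem{kazeev} V. Kazeev, C. Schwab. Quantized tensor-structured finite elements for second-order elliptic PDEs in two dimensions. \emph{Numer. Math.} 138 (2018), 133--190.
\bibitem{lawler} G. F. Lawler, V. Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem{marcati} C. Marcati, M. Rakhuba, C. Schwab. Tensor rank bounds for point singularities in $\R^3$. arXiv:1912.07996, 2019.
\bibitem{morrey} C. B. Morrey. On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. \emph{Amer. J. Math.} 80 (1958), 198--218.
\bibitem{newell} A. J. Newell, W. Williams, D. J. Dunlop. A generalization of the demagnetizing tensor for nonuniform magnetization. \emph{J. Geophys. Res.} 98 (1993), 9551--9555.
\bibitem{su} R. Schoen, K. Uhlenbeck. A regularity theory for harmonic maps. \emph{J. Differential Geom.} 17 (1982), 307--335.
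\bibitem{shi} T. Shi, A. Townsend. On the compressibility of tensors. \emph{SIAM J. Matrix Anal. Appl.} 42 (2021), 275--298.
\bibitem{thomee} V. Thom\'ee, B. Westergren. Elliptic difference equations and interior regularity. \emph{Numer. Math.} 11 (1968), 196--210.
\bibitem{valet} T. Valet, N. Vukadinovic. Compressibility of micromagnetic solutions in tensor train format. arXiv:2604.28008, 2026.
\end{thebibliography}
\end{document}
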